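\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{Contractive Multi-Layer Opinion Dynamics with Confirmation Bias: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multi-layer opinion model of Abedinzadeh and Akyol, in which agents respond to peers with fixed weights and to information sources with state-dependent weights. Their main theorem assumes nonnegative normalized weights, Lipschitz source influence, and an explicit row-wise condition $\kappa<1$. It states that the update is a contraction of the opinion cube and that all trajectories reach the same limit. We give a short proof with the same hypotheses and the same factor $\kappa$. The update is written as a displacement from the innate opinion, and both invariance and contraction are read from that formula. The steady state is then obtained without a fixed-point theorem. For affine source weights satisfying the corresponding parameter conditions, the same estimate also justifies their finite sign search, with no separate matrix estimate.
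\end{abstract}

\section{Introduction}

People hold opinions on several related topics, and they give more weight to information that agrees with those opinions. The second tendency is known as \emph{confirmation bias} \cite{nickerson}. In a network model it makes the influence weights depend on the state, so convergence is no longer a question about the powers of one matrix.

The DeGroot model \cite{degroot} describes repeated averaging with fixed weights. The Friedkin--Johnsen (FJ) model \cite{fj} also ties each agent to an innate opinion, and \cite{parsegov} extends it to interdependent topics. In the Hegselmann--Krause model \cite{hk}, the weights depend on the state through a confidence threshold.

Mao, Bolouki, and Akyol \cite{mba} added sources with Lipschitz state-dependent weights to the scalar FJ model. They obtained a sufficient condition for convergence by estimating the innate, social, and source terms separately in the $\ell_1$ norm and applying Banach's theorem. They also computed the equilibrium for piecewise linear weights by searching over signs. The case of two competing sources is studied in \cite{mah}. Abedinzadeh and Akyol \cite{aa} developed the multi-layer model considered here. Their main result is the contraction theorem \cite[Theorem~1]{aa}, and theirs is the only proof of it that we know.

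That proof expands each coordinate over layers and neighbors, once for invariance and again for contraction, and ends with Banach's theorem. A further row-sum calculation is used for the affine rule \cite[Theorem~2]{aa}. We simplify the argument as follows:
\begin{itemize}
\item We prove the contraction theorem, under its original Assumptions~\ref{a:pos}--\ref{a:con}, from a single identity. The network enters only through the fact that one matrix is row-stochastic, and the only result needed from analysis is that a continuous function on a cube attains its minimum.
\item We derive the sign-search theorem, under its original hypotheses, from the same inequality. This removes the further row-sum calculation. It also shows that a candidate accepted by the search lies in the opinion cube, which the uniqueness step in \cite{aa} uses without comment.
\end{itemize}

The simplification is a modest one. The proof in \cite{aa} is already elementary, and we verify the same two properties, which together form the definition of a contraction. For the main theorem the gain is in length and prerequisites, and we claim no new mechanism. The ingredients are also known. Grouping the source terms around the innate opinion is used for the equilibrium equation in \cite[Eq.~(29)]{mba}, and it underlies the difference estimate in \cite[Appendix~A]{aa}. Minimizing the distance from a point to its image is the standard proof of Edelstein's theorem \cite{edelstein} on compact spaces.

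Section~\ref{s:pre} fixes notation, and Section~\ref{s:model} gives the model and the identity. Section~\ref{s:main} states the two theorems, and Section~\ref{s:end} concludes. The proofs are in the appendices.

\section{Preliminaries}
\label{s:pre}

Write $\II\triangleq[0,1]$ and $[q]\triangleq\{1,\dots,q\}$. The symbol $\|\cdot\|_\infty$ stands for the maximum norm and for the matrix norm it induces. All Lipschitz constants refer to this norm. For a matrix $M$, let $\Sigma_M\triangleq\diag(M\one)$, where $\one$ is the vector of ones.

There are $n$ agents, $m$ sources, and $q$ topic layers. Layer $l$ carries expressed opinions $\bx_l\in\II^n$, constant innate opinions $\bs_l\in\II^n$, and constant source opinions $\by_l\in\II^m$. Stacking the layers gives $\bx,\bs\in\II^{nq}$ and $\by\in\II^{mq}$. The selection matrices $H_i$ and $T_k$ are defined by $H_i\bx=(\bx_l(i))_{l\in[q]}$ and $T_k\by=(\by_l(k))_{l\in[q]}$.

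One index $r=(l,i)$ labels the coordinate of agent $i$ in layer $l$. Thus $s_r\triangleq\bs_l(i)$, and $y_{rk}\triangleq\by_l(k)$ is the opinion that source $k$ presents to this coordinate.

\section{Opinion Dynamics Model}
\label{s:model}

The dynamics of \cite{aa} are $\bx[t+1]=f(\bx[t])$, with $\bx[0]\in\II^{nq}$ and
\begin{equation}
f(\bx)\triangleq\bigl(I-A(I+\Sigma_{B(\bx)})\bigr)\bs+A\bigl(W\bx+B(\bx)\by\bigr).
\label{e:model}
\end{equation}
The matrices have the following roles.
\begin{enumerate}
\item \textit{Susceptibility:} $A$ is diagonal, with entries $\alpha_r\in\II$.
\item \textit{Peer influence:} $W\triangleq[\Lambda_{l,j}W_j]_{l,j=1}^q$. Here $W_j\in\II^{n\times n}$ holds the social weights of layer $j$, and the diagonal matrices $\Lambda_{l,j}\in\II^{n\times n}$ couple the topics, with $\sum_j\Lambda_{l,j}=I$.
\item \textit{Source influence:} $B(\bx)\triangleq\blkdiag(B_1(\bx),\dots,B_q(\bx))$, with blocks of size $n\times m$. For $r=(l,i)$, we write $b_{rk}(\bx)$ for the $(i,k)$ entry of $B_l(\bx)$.
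\end{enumerate}

In this notation, the five assumptions of \cite{aa} read as follows.

\begin{asm}\label{a:pos}
All $b_{rk}$ are nonnegative on $\II^{nq}$.
\end{asm}

\begin{asm}\label{a:row}
$W_j\one=\one$ for all $j\in[q]$.
\end{asm}

\begin{asm}\label{a:sub}
$\alpha_r\bigl(1+\sum_k b_{rk}(\bx)\bigr)\le1$ for all $r$ and all $\bx\in\II^{nq}$.
\end{asm}

\begin{asm}\label{a:lip}
Every $b_{rk}$ has a Lipschitz constant $\mu_{rk}\ge0$ on $\II^{nq}$.
\end{asm}

\begin{asm}\label{a:con}
$\kappa\triangleq\max_r\alpha_r\bigl(1+\sum_k\mu_{rk}|y_{rk}-s_r|\bigr)<1$.
\end{asm}

The matrix $W$ is nonnegative, and Assumption~\ref{a:row} gives $\sum_j\Lambda_{l,j}W_j\one=\one$. So $W$ is row-stochastic, and $(W\bx)_r$ is a fixed weighted average of the entries of $\bx$. Such an average is $1$-Lipschitz on $\RR^{nq}$ and takes values in $\II$ on $\II^{nq}$.

Regrouping row $r$ of \eqref{e:model} gives the identity on which both proofs rest:
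\begin{equation}
\begin{split}
f_r(\bx)=s_r&+\alpha_r\bigl((W\bx)_r-s_r\bigr)\\
&+\sum_{k=1}^m\alpha_r b_{rk}(\bx)\,(y_{rk}-s_r).
\end{split}
\label{e:key}
\end{equation}

\begin{rem}
In \eqref{e:key}, an agent is pulled from its innate opinion toward its peers and toward each source. The peers form a moving target with a fixed weight, and each source is a fixed target with a moving weight. Assumption~\ref{a:sub} bounds the sum of the weights. Assumption~\ref{a:con} bounds the sum of the Lipschitz constants of the pulls.
\end{rem}

\section{Convergence and Fixed-Point Analysis}
\label{s:main}

\subsection{Convergence Analysis}

The first result is \cite[Theorem~1]{aa}, with the rate written out. It is proved in Appendix~\ref{p:one}.

\begin{thm}\label{t:one}
Let Assumptions~\ref{a:pos}--\ref{a:con} hold. Then $f$ maps $\II^{nq}$ into itself and is a contraction there, with factor $\kappa$ in $\|\cdot\|_\infty$. It has exactly one fixed point $\bx^*\in\II^{nq}$, and every trajectory obeys
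\begin{equation}
\|\bx[t]-\bx^*\|_\infty\le\kappa^t\,\|\bx[0]-\bx^*\|_\infty .
\label{e:rate}
\end{equation}
Moreover,
\begin{equation}
\bx^*=(I-A)\bs+A\bigl(W\bx^*+B(\bx^*)\by-\Sigma_{B(\bx^*)}\bs\bigr).
\label{e:steady}
\end{equation}
\end{thm}

\begin{rem}
The proof applies to any row-stochastic $W$. In particular, the $\Lambda_{l,j}$ may be replaced by full nonnegative matrices $M_{l,j}$ with $\sum_jM_{l,j}\one=\one$, as anticipated in the conclusion of \cite{aa}.
\end{rem}

The next example shows that the rate can be attained and that Assumption~\ref{a:con} cannot be relaxed to $\kappa\le1$.

\begin{ex}
Take $n=m=q=1$, $W=1$, $\alpha=1/2$, $s=0$, $y=1$, and $b(x)=\gamma x$ with $\gamma\in\II$. Assumptions~\ref{a:pos}--\ref{a:lip} hold with $\mu=\gamma$, and $f(x)=\kappa x$ with $\kappa=(1+\gamma)/2$. For $\gamma<1$, equality holds in \eqref{e:rate}. For $\gamma=1$, every point of $\II$ is fixed.
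\end{ex}

\subsection{Fixed-Point Analysis}

The affine confirmation-bias rule of \cite{aa} is, for $r=(l,i)$,
\begin{equation}
b_{rk}(\bx)=\Omega_{rk}-\Gamma_{rk}\,c_{rk}^\top|H_i\bx-T_k\by|.
\label{e:aff}
\end{equation}
Here $\Omega_{rk},\Gamma_{rk}\ge0$, the entries of $c_{rk}\in\II^q$ sum to one, and the absolute value is entrywise. The accompanying parameter conditions are
\begin{gather}
\Gamma_{rk}\le\Omega_{rk},\quad
\sum_k\Omega_{rk}\le\frac{1-\alpha_r}{\alpha_r}
\quad\text{if }\alpha_r\ne0,
\label{e:par}\\
\kappa_{\rm aff}\triangleq\max_r\alpha_r\Bigl(1+\sum_k\Gamma_{rk}|y_{rk}-s_r|\Bigr)<1.
\label{e:kaff}
\end{gather}

A \emph{pattern} $\bth$ is a family of vectors $\bth_{ik}\in\{-1,0,1\}^q$, with $i\in[n]$ and $k\in[m]$. A point $\bx\in\RR^{nq}$ \emph{has pattern} $\bth$ if $\sign(H_i\bx-T_k\by)=\bth_{ik}$ for all $i$ and $k$. Let $f^{\bth}$ be the map \eqref{e:key} with the weights
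\[
b^{\bth}_{rk}(\bx)\triangleq\Omega_{rk}-\Gamma_{rk}\,c_{rk}^\top\diag(\bth_{ik})(H_i\bx-T_k\by).
\]

This is the affine system used in \cite{aa}. To see this, put $g_{rk}\triangleq\Gamma_{rk}(y_{rk}-s_r)c_{rk}^\top\diag(\bth_{ik})$, and let $R^x$ and $R^y$ have rows $-\sum_kg_{rk}H_i$ and $\sum_kg_{rk}T_k$. Arrange the $\Omega_{rk}$ in a block-diagonal matrix $\Omega$, in the same way as the entries of $B$. Substitution in \eqref{e:key} gives
\begin{equation}
f^{\bth}(\bx)=A_a\bs+B_a(\bth)\by+W_a(\bth)\bx,
\label{e:frozen}
\end{equation}
where $A_a\triangleq I-A-A\Sigma_\Omega$, $B_a(\bth)\triangleq A(\Omega+R^y)$, and $W_a(\bth)\triangleq A(W+R^x)$.

The second result is \cite[Theorem~2]{aa}. Its proof, in Appendix~\ref{p:two}, does not use the entries of these matrices.

\begin{thm}\label{t:two}
Let Assumption~\ref{a:row} and \eqref{e:aff}--\eqref{e:kaff} hold. Then $f$ has a unique fixed point $\bx^*\in\II^{nq}$. Every pattern satisfies $\|W_a(\bth)\|_\infty\le\kappa_{\rm aff}$, so the candidate
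\[
\bx_{\bth}\triangleq(I-W_a(\bth))^{-1}\bigl(A_a\bs+B_a(\bth)\by\bigr)
\]
is well defined. There is exactly one $\bth$ for which $\bx_{\bth}$ has pattern $\bth$, and that candidate equals $\bx^*$. Testing the patterns in turn \cite[Algorithm~1]{aa} therefore finds $\bx^*$ in at most $3^{nmq}$ tests.
\end{thm}

\section{Conclusion}
\label{s:end}

When the update is measured from the innate opinion, the assumptions of \cite{aa} become bounds on a sum of weights and on a sum of Lipschitz constants. The first keeps the state in the cube, and the second makes the update a contraction. The second bound needs neither positive source weights nor a bounded domain. For this reason, under \eqref{e:kaff}, it also controls every affine system met in the sign search.

\appendices

\section{Proof of Theorem~\ref{t:one}}
\label{p:one}

\textit{Invariance.} Let $\bx\in\II^{nq}$. By Assumptions~\ref{a:pos} and~\ref{a:sub}, the weights $\alpha_r,\alpha_rb_{r1}(\bx),\dots,\alpha_rb_{rm}(\bx)$ in \eqref{e:key} are nonnegative and sum to at most one. So $f_r(\bx)$ lies in the convex hull of $s_r,(W\bx)_r,y_{r1},\dots,y_{rm}$, and hence in $\II$.

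\textit{Contraction.} Each product in \eqref{e:key} has just one factor that depends on $\bx$. That factor is $(W\bx)_r-s_r$, with Lipschitz constant $1$, or $b_{rk}(\bx)$, with Lipschitz constant $\mu_{rk}$. So $f_r$ has Lipschitz constant $\alpha_r+\sum_k\alpha_r\mu_{rk}|y_{rk}-s_r|\le\kappa$, which gives
\begin{equation}
\|f(\bx)-f(\bz)\|_\infty\le\kappa\,\|\bx-\bz\|_\infty .
\label{e:lip}
\end{equation}

\textit{Fixed point.} Let $\bx^*$ minimize the continuous function $d(\bx)\triangleq\|f(\bx)-\bx\|_\infty$ on $\II^{nq}$. Minimality and \eqref{e:lip} give
\[
d(\bx^*)\le d(f(\bx^*))\le\kappa\,d(\bx^*).
\]
As $\kappa<1$, we get $f(\bx^*)=\bx^*$, which is \eqref{e:steady}. Iterating \eqref{e:lip} with $\bz=\bx^*$ gives \eqref{e:rate}. Applying \eqref{e:rate} to a constant trajectory gives uniqueness. \hfill$\square$

\section{Proof of Theorem~\ref{t:two}}
\label{p:two}

The formulas for $b_{rk}$ and $b^{\bth}_{rk}$ make sense on all of $\RR^{nq}$. Both are $\Gamma_{rk}$-Lipschitz there, because $u\mapsto|u|$ and $u\mapsto\theta u$ with $|\theta|\le1$ are $1$-Lipschitz and $c_{rk}$ is a probability vector. The contraction step of Appendix~\ref{p:one} uses no other property of the source weights. Hence $f$ and every $f^{\bth}$ are $\kappa_{\rm aff}$-Lipschitz on $\RR^{nq}$. For the affine map \eqref{e:frozen}, this says precisely that $\|W_a(\bth)\|_\infty\le\kappa_{\rm aff}<1$. So $I-W_a(\bth)$ has trivial kernel, and $\bx_{\bth}$ is the only fixed point of $f^{\bth}$.

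On the cube, $c_{rk}^\top|H_i\bx-T_k\by|\in\II$. Thus \eqref{e:par} gives $\alpha_rb_{rk}(\bx)\ge0$ and $\alpha_r(1+\sum_kb_{rk}(\bx))\le1$, both of which are trivial if $\alpha_r=0$. Appendix~\ref{p:one} takes nothing else from Assumptions~\ref{a:pos} and~\ref{a:sub}, so $f$ has a fixed point $\bx^*\in\II^{nq}$. Since $f$ contracts all of $\RR^{nq}$, it has no other fixed point, inside or outside the cube.

Finally, $f$ and $f^{\bth}$ agree at every point that has pattern $\bth$. If $\bx_{\bth}$ has pattern $\bth$, it is therefore fixed by $f$, so $\bx_{\bth}=\bx^*$ and $\bth$ is the pattern of $\bx^*$. Conversely, if $\bth$ is the pattern of $\bx^*$, then $f^{\bth}$ fixes $\bx^*$, so $\bx_{\bth}=\bx^*$ has pattern $\bth$. \hfill$\square$

\end{document}
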